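\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiscale TRBoost: Optimal Convergence Rates\\ for Boosting with Regression Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Boosting Machines fit real-valued labels by adding up weak learners. For the trust-region machine TRBoost, Luo, Wei, Man and Xu state an $O(1/T)$ rate for the mean absolute error (MAE) and a quadratic rate for the mean squared error (MSE), with proofs for a single instance. We determine the optimal rates for trees under the classical weak learning assumption with edge $\gamma$. Uniformly in the sample size $n$, the smallest training MAE and MSE that can be guaranteed with $T$ trees are, up to factors polynomial in $T$,
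\[
e^{-\sqrt{2\kappa T}}\quad\text{and}\quad e^{-2\sqrt{\kappa T}},\qquad\text{where}\quad
\kappa=\int_0^{\log\frac{1+\gamma}{1-\gamma}}\log\frac{1}{\cosh v-\gamma\sinh v}\,\frac{dv}{v}.
\]
A trust-region method with an explicit sequence of radii attains these rates. The lower bound holds even if the weak learner always returns the best stump and all leaf values are refitted at the end. For a given $n$, the MAE decreases linearly with exponent $(1-o(1))\kappa/\log n$ per tree, and this is optimal when $\log^2n\ll T=n^{o(1)}$. These statements follow from one theorem that covers a general class of residual losses and requires neither smoothness nor convexity.
\end{abstract}

\section{Introduction}
Gradient Boosting Machines (GBMs) \citep{friedman2001,chen2016} build a predictor as a sum of simple trees. Each tree is chosen from a local model of the loss, which uses the gradient in first-order GBMs and also the Hessian in second-order GBMs. The Hessian is of little use for the absolute loss, where it vanishes, and for many robust losses, where it changes sign.

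\citet{luo2022} address this by minimizing the local model over a bounded region. Their algorithm is called TRBoost, and their main theorem lists three rates: $O(1/T)$ for MAE, quadratic for MSE, and linear for the logistic loss. The two regression rates are derived for one instance and asserted to carry over to trees. However, a tree must move many residuals at once, and a weak tree moves a large share of them in the wrong direction. A small radius is needed for accuracy, yet a residual that is still large when the radius becomes small can no longer be repaired. This conflict is invisible with one instance, and it turns out to determine the rate.

This paper finds the best way to resolve the conflict. We keep the trust-region subproblem of TRBoost, change the local model and the rule for the radius, and prove that no other boosting algorithm has a substantially better guarantee. Our contributions are the following.
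\begin{itemize}
\item We propose Multiscale TRBoost. If the weak learner has edge $\gamma$, its MAE is $O(Te^{-\sqrt{2\kappa T}})$ and its MSE is $O(Te^{-2\sqrt{\kappa T}})$, with constants independent of $n$. Here $\gamma^2\le\kappa\le\gamma^2/(1-\gamma^2)$. With restarts, it converges linearly on every fixed sample.
\item We prove matching lower bounds, including the constant in the exponent, for all deterministic algorithms that output an additive ensemble. In particular, $(1+o(1))\log^2(1/\varepsilon)/(2\kappa)$ trees are necessary and sufficient to guarantee an MAE of $\varepsilon$ for all $n$. The same theorem treats the Huber loss and nonconvex losses such as the Cauchy loss.
\item We show that the original algorithm has to be changed. Its acceptance test can stall on three points, and no single stagewise run can have an MAE bound that is summable in $T$ and independent of $n$.
\end{itemize}

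\section{Backgrounds}
\subsection{Gradient Boosting and Related Work}
Let $(\mathbf{x}_1,y_1),\dots,(\mathbf{x}_n,y_n)$ be a training set with $|y_i|\le B$. We study the training objective
\begin{equation}
\Loss(F)=\frac1n\sum_{i=1}^n\varphi\big(|y_i-F(\mathbf{x}_i)|\big).
\end{equation}
Functions are identified with their vectors of values on the sample. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\sgn0=1$.

\begin{definition}[Admissible loss]
Let $p>0$. A function $\varphi:[0,\infty)\to[0,\infty)$ is $p$-admissible if it is continuous and nondecreasing, vanishes exactly at $0$, and $\varphi(x)/x^p$ is nonincreasing on $(0,\infty)$.
\end{definition}
MAE is $1$-admissible. MSE, the Huber loss, the Cauchy loss $\log(1+x^2)$ and the truncated square $\min\{x^2,1\}$ are $2$-admissible.

\begin{assumption}[Weak learnability]\label{a.weak}
There is $\gamma\in(0,1)$ such that, given any $w\in\R^n$, the weak learner returns $h\in[-1,1]^n$ with $\ip{w}{h}\ge\gamma\|w\|_1$.
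\end{assumption}
For a classifier $h$, this says that the error on the labels $\sgn w_i$, with weights proportional to $|w_i|$, is at most $(1-\gamma)/2$. It is the condition that \citet{sun2014} and \citet[Lemma~1]{luo2022} use for the logistic loss, required here for every labeling but only on average over the leaves. Some condition of this kind is needed to drive the loss to zero.

For classification, weak learnability gives linear rates for the exponential and logistic losses \citep{freund1997,telgarsky2012,sun2014}, and the optimal number of rounds is known \citep{freund1995}. For regression, the closest work is that of \citet{duffy2002}. They use base classifiers and a two-sided exponential potential whose scale is changed in stages, and they bring all residuals below $\varepsilon$ in $O(\gamma^{-2}\log n\,\log(B/\varepsilon))$ rounds. A linear rate on a fixed sample is therefore not new in itself. We add the sharp constant, the rate that remains as $n\to\infty$, and the lower bounds. We know of no earlier lower bound of order $\log^2(1/\varepsilon)$ or $\log n\log(1/\varepsilon)$ for this problem.

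Another line of work measures the weak learner by a cosine in a Hilbert norm. It gives linear rates for smooth strongly convex losses \citep{grubb2011,lu2020} and $O(1/\sqrt T)$ for nonsmooth convex losses \citep{grubb2011,fouillen2018}. Recently, \citet{zoz2026a,zoz2026b} obtained global $O(1/T^2)$ rates, and linear rates under further curvature conditions, for regularized Newton boosting with smooth convex losses. \citet{chowdhary2026} analyze trust-region boosting with learners trained by variable projection. Assumption~\ref{a.weak} gives a Euclidean cosine of at least $\gamma/\sqrt n$, and with this value the standard bound for MSE is $(1-\gamma^2/n)^T$.

Our proofs use several earlier ideas. Potentials that run backwards from the last round come from boost-by-majority and drifting games \citep{freund1995,schapire2001}. The weak learner that answers at random, except on heavily weighted points, is due to \citet{freund1995}. Rates of the form $e^{-c\sqrt T}$ also occur in nonadaptive noisy search, where more significant bits need more protection \citep{variani2015}.

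\subsection{Trust-region Method}
A trust-region method minimizes a model of the objective over a set on which the model is reliable \citep{nocedal1999}. In TRBoost the subproblem of round $t$ has the form
\begin{equation}\label{e.tr}
\min_{f}\ \sum_{i=1}^n\Big(g_if(\mathbf{x}_i)+\tfrac12b_if(\mathbf{x}_i)^2\Big)\qquad\text{s.t.}\quad|f(\mathbf{x}_i)|\le r_t,\quad i=1,\dots,n,
\end{equation}
where $b_i$ need not be positive. We use $b_i=0$. The following functions describe what one such step can achieve:
\begin{equation}
m_\gamma(v)=\cosh v-\gamma\sinh v,\qquad
\Gamma_\gamma(v)=\log_+\frac1{m_\gamma(v)},\qquad
\kappa(\gamma)=\int_0^\infty\Gamma_\gamma(v)\,\frac{dv}{v}.
\end{equation}
If $\xi$ is a random sign with mean $\gamma$, then $m_\gamma(v)=\E e^{-v\xi}$. Thus $\Gamma_\gamma(r/x)$ measures how much a step of radius $r$ helps with residuals of size $x$, and $\kappa$ is the total help over all sizes. We also put
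\[
\theta(\gamma)=\log\frac{1+\gamma}{1-\gamma},\qquad \Gamma^*(\gamma)=\frac12\log\frac1{1-\gamma^2}.
\]
The function $\Gamma_\gamma$ is supported on $[0,\theta]$ and has maximum $\Gamma^*$; see Lemma~\ref{l.const} in the Appendix. We omit $\gamma$ from the notation when it is the edge in Assumption~\ref{a.weak}.

\section{Multiscale Trust-region Boosting}
We describe the method for a general learner and then specialize it to trees.

\subsection{General Formulation}
\noindent\textbf{Objective.}
To reach loss $\varepsilon$, the fraction of residuals larger than $x$ must be at most $\varepsilon/\varphi(x)$. There is no need to push this fraction far below $1/n$. For a cap $\ell\in(0,\infty]$, which plays the role of $\log n$, define
\begin{equation}\label{e.area}
k_\varepsilon(u)=\min\Big\{\ell,\ \log_+\frac{\varphi(Be^{-u})}{\varepsilon}\Big\},\qquad
A_\ell(\varepsilon)=\int_0^\infty k_\varepsilon(u)\,du .
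\end{equation}
The area $A_\ell$ is finite and continuous. It decreases strictly from $\infty$ to $0$ on $(0,\varphi(B)]$ and vanishes afterwards. Hence there is a unique $\varepsilon(T,\ell)\in(0,\varphi(B))$ with
\begin{equation}\label{e.eps}
A_\ell\big(\varepsilon(T,\ell)\big)=\kappa T .
\end{equation}
This is the accuracy at which the algorithm aims.

\medskip\noindent\textbf{Update Strategy.}
Write $k=k_{\varepsilon(T,\ell)}$. This function is continuous, positive on some interval $[0,U)$, and zero afterwards. For real $t\in[0,T]$, define $u_t\in[0,U]$, the scale $\sigma_t$ and the radius $r_t$ by
\begin{equation}\label{e.radius}
\int_0^{u_t}k(u)\,du=\kappa t,\qquad \sigma_t=Be^{-u_t},\qquad r_t=\theta\sigma_t .
\end{equation}
For example, $\varphi(x)=x^p$ and $\ell=\infty$ give $r_t=\theta B\exp\big(-\sqrt{2\kappa/p}\,(\sqrt T-\sqrt{T-t})\big)$.

\medskip\noindent\textbf{Optimization and Target Values.}
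For integers $0\le t,j\le T$ and real $x\ge0$, let
\begin{equation}\label{e.psi}
c_{t,j}=\sum_{s=t+1}^T\log m\Big(\frac{r_s}{\sigma_j}\Big)-\sum_{s=j+1}^T\log m\Big(\frac{r_s}{\sigma_j}\Big),
\qquad
\Psi_t(x)=\min_{0\le j\le T}\exp\Big(\frac{x}{\sigma_j}+c_{t,j}\Big).
\end{equation}
The minimum lets every instance use its own scale. Since $r_s/\sigma_j\le\theta$ for $s>j$, we have
\begin{equation}\label{e.c}
c_{j,j}=0,\qquad c_{t-1,j}=c_{t,j}+\log m(r_t/\sigma_j),\qquad c_{T,j}=\sum_{s=j+1}^T\Gamma(r_s/\sigma_j).
\end{equation}
In round $t$, let $d_i=y_i-F_{t-1}(\mathbf{x}_i)$. If $|d_i|<r_t$, set $w_i=0$. Otherwise, take an index $j$ that attains the minimum in $\Psi_{t-1}(|d_i|)$ and set
\begin{equation}\label{e.w}
v_i=r_t/\sigma_j,\qquad \omega_i=\exp\big(|d_i|/\sigma_j+c_{t,j}\big),\qquad w_i=\sgn(d_i)\,\omega_i\sinh v_i .
\end{equation}
The subproblem is \eqref{e.tr} with $g_i=-w_i/r_t$ and $b_i=0$. The weak learner solves it approximately.

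\medskip\noindent\textbf{Algorithm.}
Algorithm~\ref{alg} summarizes the procedure. Apart from the weak learner, a round takes $O(nT)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{Multiscale TRBoost}\label{alg}
\begin{algorithmic}[1]
\State Given $\varphi$, $B$, $\gamma$, $T$ and $\ell$, compute the radii \eqref{e.radius} and set $F_0=0$;
\For{$t=1,\dots,T$}
\State Compute $w$ from \eqref{e.w}, with $w_i=0$ when $|d_i|<r_t$;
\State Obtain $h_t\in[-1,1]^n$ with $\ip{w}{h_t}\ge\gamma\|w\|_1$;
\State $F_t=F_{t-1}+r_th_t$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Multiscale Boosting Tree}
\noindent\textbf{Leaf Values and Splitting Rules.}
For a tree with leaves $I_1,\dots,I_J$, the subproblem is solved by the leaf values $r_t\sgn(\sum_{i\in I_j}w_i)$. The model then decreases by the \emph{score}
\begin{equation}\label{e.score}
\sum_{j=1}^J\Big|\sum_{i\in I_j}w_i\Big|,
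\end{equation}
which also serves as the splitting criterion. Assumption~\ref{a.weak} asks for a score of at least $\gamma\|w\|_1$. If the leaf indicators of the available trees span $\R^n$, the best score is a norm in $w$, so the best tree satisfies the assumption for some $\gamma>0$.

\medskip\noindent\textbf{Comparison with TRBoost.}
There are three differences. The linear model is an upper bound for $\Psi_t$ on the trust region instead of a Taylor expansion of the loss. The radius follows \eqref{e.radius} instead of a ratio test. Finally, every tree is accepted.

\section{Theoretical Analysis}
We state the rates, prove the upper and lower bounds, and then discuss the original algorithm. Auxiliary lemmas are proved in Appendix~\ref{app}.

\subsection{Convergence Analysis}
The lower bound applies to the following class of methods.

\begin{definition}[Boosting algorithm]\label{d.booster}
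A $T$-round boosting algorithm is a deterministic procedure that knows the labels and sees the features only through the weak learner. In each round it submits a vector $w\in\R^n$ and receives the partition of the sample into the leaves of a tree. After $T$ rounds it outputs $F=\sum_{t=1}^Tf_t$, where $f_t$ is any function that is constant on the leaves of the $t$th tree.
\end{definition}
Leaf values may be chosen at the end. The definition therefore allows line search, momentum, rescaling, rejection of trees and fully corrective refitting.

\begin{theorem}[Optimal convergence rate]\label{t.main}
Let $\gamma\in(0,1)$ and $p>0$. There is $K=K(\gamma,p)>1$ such that the following hold for every $p$-admissible loss, every $B>0$ and all $n,T\ge1$.
\begin{enumerate}[(a)]
\item Let $\log(KnT)\le\ell\le\infty$. Under Assumption~\ref{a.weak}, Algorithm~\ref{alg} satisfies
\[
\Loss(F_T)\le KT\,\varepsilon(T,\ell).
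\]
\item Let $1\le\ell\le\log\big(n/(KT^8)\big)$. For every $T$-round boosting algorithm there are a sample of size $n$, with labels $\pm B$ and binary features, and a weak learner satisfying Assumption~\ref{a.weak}, for which the output has
\[
\Loss(F)\ge\frac{\varepsilon(T,\ell)}{KT^{p+1}} .
\]
This weak learner always returns a stump whose score \eqref{e.score} is maximal among all stumps.
\end{enumerate}
\end{theorem}

For $\varphi(x)=x^p$, the area in \eqref{e.area} is that of a triangle or a trapezoid. Solving \eqref{e.eps} gives $\varepsilon(T,\ell)=B^pe^{-R_p(T,\ell)}$, where
\begin{equation}\label{e.R}
R_p(T,\ell)=\min_{0<v\le\ell}\Big(\frac{p\kappa T}{v}+\frac v2\Big)=
\begin{cases}
\sqrt{2p\kappa T},&\ell\ge\sqrt{2p\kappa T},\\[2pt]
p\kappa T/\ell+\ell/2,&\ell\le\sqrt{2p\kappa T}.
\end{cases}
\end{equation}

\begin{corollary}[MAE, MSE and other powers]\label{c.power}
Fix $\gamma$ and $p$, and let $\varphi(x)=x^p$ and $B=1$. Let $V_p(T,n)$ be the infimum, over $T$-round boosting algorithms, of the worst-case loss on samples of size $n$ under Assumption~\ref{a.weak}. Then, as $T\to\infty$,
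\[
\sup_nV_p(T,n)=\exp\big(-\sqrt{2p\kappa T}+O(\log T)\big).
\]
If $T\to\infty$ and $\log T=o(\log n)$, then $V_p(T,n)=\exp\big(-(1+o(1))R_p(T,\log n)\big)$.
\end{corollary}
\begin{proof}
For the first claim, use (a) with $\ell=\infty$, and (b) with $\ell=\sqrt{2p\kappa T}$ and $n$ large. For the second, use $\ell_+=\log(KnT)$ in (a) and $\ell_-=\log(n/(KT^8))$ in (b). By \eqref{e.R},
\[
R_p(T,\ell_+)\le R_p(T,\log n)\le R_p(T,\ell_-)\le(\ell_+/\ell_-)\,R_p(T,\ell_+).
\]
Here $\ell_+/\ell_-\to1$. The powers of $T$ are negligible because $R_p\ge\sqrt{2p\kappa T}$.
\end{proof}

\begin{corollary}[Linear rate on a fixed sample]\label{c.linear}
Under Assumption~\ref{a.weak}, Algorithm~\ref{alg} with restarts satisfies
\[
\max_i|y_i-F_t(\mathbf{x}_i)|\le C_nBe^{-\lambda_nt}\qquad\text{for all }t\ge0 .
\]
The constants $C_n,\lambda_n>0$ depend only on $n$ and $\gamma$, and $\lambda_n=(1-o(1))\kappa/\log n$ as $n\to\infty$.
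\end{corollary}
\begin{proof}
Run blocks of $T_0$ rounds with $\varphi(x)=x$ and $\ell=\log(KnT_0)$. Take $T_0$ so large that $\lambda_n:=\kappa/\ell-\ell/(2T_0)>0$. By (a) and \eqref{e.R}, after one block every residual has size at most
\[
n\Loss\le KnT_0\,Be^{-\kappa T_0/\ell-\ell/2}=Be^{-\lambda_nT_0}.
\]
Restart on the residuals with this new bound. Within a block, the bound grows by a factor of at most $1+\theta T_0$, so $C_n=(1+\theta T_0)e^{\lambda_nT_0}$ works. For large $n$, take $T_0=\lceil\log^3n\rceil$.
\end{proof}
By Corollary~\ref{c.power}, the exponent $\kappa/\log n$ per tree cannot be improved when $\log^2n\ll T=n^{o(1)}$.

\subsubsection{Upper Bound}
\begin{proof}[Proof of Theorem~\ref{t.main}(a)]
\emph{Step 1: the average potential grows slowly.}
Consider round $t$. Suppose that $|d_i|\ge r_t$, and put $z_i=\sgn(d_i)h_t(\mathbf{x}_i)\in[-1,1]$. The new residual has size $|d_i|-r_tz_i$. Using the index $j$ from \eqref{e.w} and the convexity of the exponential,
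\[
\Psi_t(|d_i|-r_tz_i)\le\omega_ie^{-v_iz_i}\le\omega_i(\cosh v_i-z_i\sinh v_i)=\omega_i\cosh v_i-w_ih_t(\mathbf{x}_i).
\]
Sum over these $i$. By Assumption~\ref{a.weak} and \eqref{e.c}, the sum is at most
\[
\sum_i\omega_i(\cosh v_i-\gamma\sinh v_i)=\sum_i\omega_i\,m(v_i)=\sum_i\Psi_{t-1}(|d_i|).
\]
If instead $|d_i|<r_t$, the new residual has size at most $2r_t$, and the index $j=t$ bounds its potential by $e^{2\theta}$. So the average potential grows by at most $e^{2\theta}$ per round. Initially, the index $j=0$ gives $\Psi_0(|y_i|)\le e$. Hence
\begin{equation}\label{e.Z}
\frac1n\sum_{i=1}^n\Psi_T\big(|y_i-F_T(\mathbf{x}_i)|\big)\le Z:=e+Te^{2\theta}.
\end{equation}

\emph{Step 2: the final intercepts follow the profile $k$.}
Let $G(v)=\Gamma(\theta e^{-v})$ for $v\ge0$. By Lemma~\ref{l.const}, $\int_0^\infty G=\kappa$, $0\le G(v)\le\gamma\theta e^{-v}$, and $G$ has total variation at most $2\Gamma^*$. Admissibility gives $k(u+v)\ge k(u)-pv$. We compare a sum with an integral and substitute $dt=k(u)\,du/\kappa$:
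\begin{align}
c_{T,j}=\sum_{s=j+1}^TG(u_s-u_j)
&\ge\int_j^TG(u_t-u_j)\,dt-2\Gamma^*\nonumber\\
&=\frac1\kappa\int_0^\infty G(v)\,k(u_j+v)\,dv-2\Gamma^*\ \ge\ k(u_j)-D,\label{e.profile}
\end{align}
where $D=p\gamma\theta/\kappa+2\Gamma^*$.

\emph{Step 3: the potential controls the loss.}
Write $\varepsilon=\varepsilon(T,\ell)$ and $C_p=\max\{1,(p/e)^p\}$, and take $K\ge2C_pe^D(e+e^{2\theta})$. Let $x$ be the size of a final residual, and let $j$ attain the minimum in $\Psi_T(x)$. By \eqref{e.Z}, $c_{T,j}\le\log(nZ)$. Then \eqref{e.profile} gives $k(u_j)\le D+\log(nZ)<\ell$, so the cap is inactive at $u_j$. Consequently $\varphi(\sigma_j)\le\varepsilon e^{k(u_j)}\le\varepsilon e^{D+c_{T,j}}$, and
\[
\varphi(x)\le\varphi(\sigma_j)\max\{1,(x/\sigma_j)^p\}\le C_p\,\varphi(\sigma_j)e^{x/\sigma_j}\le C_pe^D\varepsilon\,\Psi_T(x).
\]
Averaging and using \eqref{e.Z} yields $\Loss(F_T)\le C_pe^DZ\varepsilon\le KT\varepsilon$.
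\end{proof}

\subsubsection{Lower Bound: One-Instance Case}\label{s.one}
Put $\bar\gamma=(1+\gamma)/2$, $q=(1-\bar\gamma)/2$, $\bar\theta=\theta(\bar\gamma)$ and $\bar\Gamma=\Gamma^*(\bar\gamma)$. We use the slightly enlarged edges
\begin{equation}\label{e.edges}
\gamma_t=\gamma+(T+2-t)\Delta\le\bar\gamma\quad(1\le t\le T+1),\qquad\Delta=\frac{1-\bar\gamma}{(T+1)^2}.
\end{equation}
For coefficients $a\in\R^T$ and $x>0$, define
\[
E_a(x)=\sum_{t=1}^T\Gamma_{\gamma_t}(|a_t|/x).
\]
The integral of the $t$th term against $dx/x$ equals $\kappa(\gamma_t)$ for every nonzero $a_t$. A coefficient can thus move the contribution of a tree from one scale to another, but cannot increase it. By Lemma~\ref{l.const},
\begin{equation}\label{e.budget}
0\le E_a(x)\le T\bar\Gamma,\qquad\int_0^\infty E_a(x)\,\frac{dx}{x}\le\sum_{t=1}^T\kappa(\gamma_t)\le\kappa T+\bar\theta .
\end{equation}

Following \citet{santha1986}, call a random vector $z\in\{\pm1\}^T$ a \emph{source} if $|\E[z_t\mid z_1,\dots,z_{t-1}]|\le\gamma_t$ for all $t$. It models the values of $T$ weak classifiers at one instance. The next lemma needs no ordering of the coefficients and no bound on their size.

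\begin{lemma}[Tail of one residual]\label{l.tail}
Let $z$ be a source, $a\in\R^T$, $|b|\ge B$ and $x>0$. Then $P=\Prob(|b-\ip{a}{z}|\ge x)$ satisfies
\[
e^{-E_a(x)}\le e^{1-B/x}+\frac eq\,(T+1)P .
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_T$ be independent signs with means $\gamma_t$, and put $S_\tau=-x^{-1}\sum_{t>\tau}|a_t|\xi_t$ for $0\le\tau\le T$. We first show that
\begin{equation}\label{e.couple}
\Prob(S_\tau\ge1)\le P\quad\text{for each }\tau,\qquad\Prob(S_0\ge1-B/x)\le P .
\end{equation}
Fix $\tau$, condition on $z_1,\dots,z_\tau$, and let $d=b-\sum_{t\le\tau}a_tz_t$. For $t>\tau$, the sign $\zeta_t=\sgn(d)\sgn(a_t)z_t$ equals $1$ with conditional probability at most $(1+\gamma_t)/2$. Generating $\zeta_t$ and $\xi_t$ from the same fresh uniform variable couples them so that $\zeta_t\le\xi_t$. Then
\[
|b-\ip az|\ge|d|-\sum_{t>\tau}|a_t|\zeta_t\ge|d|+xS_\tau .
\]
Since $|d|\ge0$ always, and $|d|\ge B$ when $\tau=0$, this proves \eqref{e.couple}.

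Now read the walk backwards, as $S_T=0,S_{T-1},\dots,S_0$. Freeze it when it first reaches $[1,\infty)$, and let $S^*$ be its final value. Put $f(s)=\min\{e^s,e/q\}$. For $s<1$ and $v\ge0$,
\[
\E f(s-v\xi_t)\ge\min\{1,m_{\gamma_t}(v)\}\,f(s)=e^{-\Gamma_{\gamma_t}(v)}f(s).
\]
Indeed, if $e^{s+v}\le e/q$, the left side equals $m_{\gamma_t}(v)e^s$. Otherwise it is at least $\Prob(\xi_t=-1)\,e/q\ge e>f(s)$. A frozen walk satisfies the same one-step bound, because the factor is at most $1$. Therefore $\E f(S^*)\ge e^{-E_a(x)}$.

On the other hand, by \eqref{e.couple} the walk reaches $[1,\infty)$ with probability at most $TP$, and then $f(S^*)\le e/q$. If it does not, then $S^*=S_0<1$ and $f(S^*)\le e^{1-B/x}+e\,\mathbf 1\{S_0\ge1-B/x\}$. Hence $\E f(S^*)\le(e/q)TP+eP+e^{1-B/x}$.
\end{proof}

\subsubsection{Lower Bound: Tree Model Case}\label{s.tree}
We now build a sample on which most instances behave like sources. Two points need care: the coefficients are chosen after all answers have been seen, and every answer must be a best stump. Let $\mathcal S$ be the family of all sets
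\[
\{z\in\{\pm1\}^T:\ |b-\ip az|\ge x\},\qquad a\in\R^T,\ b\in\R,\ x>0 .
\]
For $S\in\mathcal S$, let $P_*(S)$ be the infimum of $\Prob(z\in S)$ over all sources.

\begin{lemma}[Hard sample]\label{l.hard}
There is $K_0=K_0(\gamma)$ with the following property. For every $T$-round boosting algorithm and every $n\ge K_0T^7$, there are a sample with labels $\pm B$ and features $h_1,h_2,\ldots\in\{\pm1\}^n$, and a weak learner that returns a stump of maximal score, such that:
\begin{enumerate}[(i)]
\item Assumption~\ref{a.weak} holds;
\item every stump returned to the algorithm splits on one of $h_1,\dots,h_T$;
\item for each $y\in\{\pm B\}$ and each $S\in\mathcal S$,
\[
\#\{i:\ y_i=y,\ (h_1(i),\dots,h_T(i))\in S\}\ge nP_*(S)/6-K_0T^7 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Give each of the two labels to at least $n/3$ instances. Put
\[
\delta=\frac1{4T^2},\qquad M=\big\lceil8\Delta^{-2}\log(1/\delta)\big\rceil,\qquad M_t=(T+2-t)M\quad(1\le t\le T+1).
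\]
Since $M=O_\gamma(T^5)$, we may choose $K_0$ with $2(T+1)^2+3+\sum_{t\le T}M_t\le K_0T^7$ for all $T$.

For $w\in\R^n$, define a random vector $h[w,t]\in\{\pm1\}^n$ as follows. Call the $M_t$ coordinates with the largest $|w_i|$ \emph{heavy}, breaking ties by index. On heavy coordinates, $h[w,t]$ equals $\sgn w_i$. On the others it equals $\sgn(w_i)\xi_i$, where the $\xi_i$ are independent signs with mean $\gamma_t$. Lemma~\ref{l.answers} provides numbers $b(w,t)\ge\gamma\|w\|_1$ such that, for all $w'\in\R^n$ and $t<s\le T+1$,
\begin{equation}\label{e.answers}
\Prob\big(\ip{w}{h[w,t]}<b(w,t)\big)\le\delta,\qquad
\Prob\big(|\ip{w}{h[w',s]}|>b(w,t)\big)\le2\delta .
\end{equation}
The first bound also holds for $t=T+1$.

Run the algorithm. When it submits $w_t$, draw $h_t=h[w_t,t]$ with fresh randomness. Answer with the stump on the first feature among $h_1,\dots,h_t$ that maximizes $|\ip{w_t}{h}|$. By \eqref{e.answers}, with probability at least $1-T^2\delta=3/4$,
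\begin{equation}\label{e.order}
\ip{w_t}{h_t}\ge b(w_t,t)\quad(t\le T),\qquad|\ip{w_t}{h_s}|\le b(w_t,t)\quad(t<s\le T).
\end{equation}
By Lemma~\ref{l.count}, (iii) holds with probability at least $3/4$. Fix an outcome for which both hold.

Complete the list of features by appending every $h\in\{\pm1\}^n$ that satisfies $|\ip{w_t}{h}|\le b(w_t,t)$ for all $t\le T$. Given $w$, the weak learner splits on the first feature in the list that maximizes $|\ip wh|$. The stump on $h$ has score $\max\{|\ip{w}{\mathbf 1}|,|\ip wh|\}$, so this stump has maximal score. By \eqref{e.order} and the choice of the appended features, no feature after $h_t$ is better than $h_t$ for $w_t$. The weak learner therefore reproduces the answers given above, which proves (ii).

Finally, fix any $w\in\R^n$ and draw $h=h[w,T+1]$. By \eqref{e.answers}, with probability at least $1-(2T+1)\delta>0$, the vector $h$ is one of the appended features and $\ip wh\ge\gamma\|w\|_1$. This proves (i).
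\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}(b)]
Take $K\ge K_0$ and use the sample of Lemma~\ref{l.hard}. By (ii), the output has the form $F=\beta+\sum_{t\le T}a_th_t$. One of the labels $y\in\{\pm B\}$ has $|y-\beta|\ge B$. Let $\pi(x)$ be the fraction of instances whose residual has size at least $x$. Apply (iii) to this label and to $S=\{z:|y-\beta-\ip az|\ge x\}$. This gives $P_*(S)\le6\pi(x)+6K_0T^7/n$. Lemma~\ref{l.tail} holds for every source, so for some $K_1=K_1(\gamma)$,
\begin{equation}\label{e.master}
e^{-E_a(x)}\le e^{1-B/x}+K_1\big(T\pi(x)+T^8/n\big)\qquad\text{for all }x>0 .
\end{equation}

Let $L$ be any positive number with $L\ge\Loss(F)$, so that $\pi(x)\le L/\varphi(x)$. Put $N=2+T\bar\Gamma$. For $x\le B/N$, the first bound in \eqref{e.budget} gives $e^{1-B/x}\le\frac12e^{-E_a(x)}$. Thus
\[
e^{-E_a(x)}\le4K_1\max\{TL/\varphi(x),\ T^8/n\}.
\]
Take $K\ge4K_1$, so that $4K_1T^8/n\le e^{-\ell}$. Substitute $x=Be^{-u}/N$ with $u\ge0$. Using $\varphi(x)\ge N^{-p}\varphi(Be^{-u})$ and $E_a\ge0$, we get
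\[
E_a(Be^{-u}/N)\ge k_\eta(u),\qquad\text{where }\eta=4K_1TN^pL .
\]
Integrating over $u$ and applying \eqref{e.budget} yields
\begin{equation}\label{e.eta}
A_\ell(\eta)\le\kappa T+\bar\theta .
\end{equation}

It remains to absorb $\bar\theta$. Let $\varepsilon=\varepsilon(T,\ell)$, $\tau=\bar\theta+1+1/p$ and $\varepsilon'=\varepsilon e^{-p\tau}$. Admissibility gives $k_{\varepsilon'}(u+\tau)\ge k_\varepsilon(u)$ for $u\ge0$. Since $\varphi(B)>\varepsilon$ and $\ell\ge1$, it also gives $k_{\varepsilon'}(u)\ge1$ for $0\le u\le\bar\theta+1$. Hence $A_\ell(\varepsilon')\ge\kappa T+\bar\theta+1$, and \eqref{e.eta} forces $\eta>\varepsilon'$. That is,
\[
L>\frac{e^{-p\tau}\,\varepsilon(T,\ell)}{4K_1T(2+T\bar\Gamma)^p}.
\]
Letting $L$ decrease to $\Loss(F)$ and enlarging $K$ completes the proof.
\end{proof}

\subsection{Discussions on the Original Algorithm}
\subsubsection{Impact of the Acceptance Test}
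Descent methods can stall on nonsmooth losses \citep{grubb2011,fouillen2018}, and TRBoost is no exception. Take three points on a line with labels $(0,1,0)$, use stumps, and start from the median $F_0=0$. Stumps realize all sign patterns except $\pm(1,-1,1)$. In those two cases, changing the sign with the smallest weight gives a realizable pattern. So Assumption~\ref{a.weak} holds with $\gamma=1/3$.

In every stump, the middle point shares its leaf with another point. Since $|1-c|+|c|\ge1$ for every leaf value $c$, no stump lowers the MAE. TRBoost accepts a tree only if the loss decreases, so its MAE stays at $1/3$. Its $O(1/T)$ rate therefore does not extend to trees as stated, whereas Corollary~\ref{c.linear} gives linear convergence on this sample.

\subsubsection{Impact of the Horizon}
The radii \eqref{e.radius} depend on $T$, and the restarts in Corollary~\ref{c.linear} depend on $n$. Without a dependence of one of these kinds in the guarantee, even $O(T^{-1-c})$ with $c>0$ is impossible. Call an algorithm \emph{stagewise} if $F_0=0$ and it fixes $f_t$ in round $t$, setting $F_t=F_{t-1}+f_t$.

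\begin{proposition}
Let $B=1$. Suppose that a deterministic stagewise algorithm has MAE at most $\varepsilon_t$ after every round $t\ge0$, for all samples and weak learners satisfying Assumption~\ref{a.weak}, where $\varepsilon_t$ depends only on $t$ and $\gamma$. Then $\sum_t\varepsilon_t=\infty$.
\end{proposition}
\begin{proof}
Suppose that $\sum_t\varepsilon_t<\infty$, and put
\[
\alpha_t=6(\varepsilon_{t-1}+\varepsilon_t)/q,\qquad \bar E(x)=\sum_{t\ge1}\min\{\bar\Gamma,\alpha_t/x\}.
\]
By dominated convergence, $x\bar E(x)\to0$ as $x\to0$. Fix $x>0$ with $\bar E(x)\le1/x-2$.

For a given $T$, use Lemma~\ref{l.hard} with $n$ sufficiently large. The sets $\{z:z_s=\pm1\}$ belong to $\mathcal S$ and have $P_*\ge q$. So each of $h_1,\dots,h_T$ takes each sign on at least $qn/12$ instances. Write $f_t=\beta_t+a_t'h_{s(t)}$ with $s(t)\le T$. The mean of $|f_t|$ is at least $q|a'_t|/6$ and at most $\varepsilon_{t-1}+\varepsilon_t$. Hence $|a_t'|\le\alpha_t$.

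The coefficient of $h_s$ in $F_T$ is $a_s=\sum_{t:s(t)=s}a'_t$. We have $\Gamma_{\gamma_s}(v)\le\min\{\bar\Gamma,v\}$, and the right side is nondecreasing and subadditive. Thus $E_a(x)\le\bar E(x)\le1/x-2$. For large $n$, \eqref{e.master} now gives $T\pi(x)\ge e^{1-1/x}/(2K_1)$. So $\varepsilon_T\ge x\pi(x)\ge c/T$ with $c>0$ independent of $T$, a contradiction.
\end{proof}

\subsubsection{The MSE and Logistic Rates}
Theorem~\ref{t.main}(b) shows that the quadratic MSE rate for one instance does not extend to weak trees. For large $T$ and $n\ge T^9$, every boosting algorithm has worst-case MSE at least $B^2\exp(-O(T/\log n+\sqrt T))$.

The logistic loss needs only one scale. For labels $y_i=\pm1$, take the constant radius $\theta/2$ and $w_i=y_ie^{-y_iF(\mathbf{x}_i)}$. The convexity bound in Step~1 shows that each round multiplies $\frac1n\sum_ie^{-y_iF(\mathbf{x}_i)}$ by at most $m(\theta/2)=\sqrt{1-\gamma^2}$. So the mean of $\log(1+e^{-y_iF_T(\mathbf{x}_i)})$ is at most $(1-\gamma^2)^{T/2}$ for every $n$. This is the classical AdaBoost bound \citep{freund1997}, and we claim nothing new for this loss. Compared with Corollary~\ref{c.power}, it shows that classification needs $O(\log(1/\varepsilon))$ trees where regression needs $\Theta(\log^2(1/\varepsilon))$.

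The extra logarithm is caused by the additive form of the ensemble. If the labels are rounded to $O(B/\varepsilon)$ classes, boosting with output codes \citep{schapire1997} reaches MAE $\varepsilon$ in $O(\gamma^{-2}\log(B/\varepsilon))$ rounds, but its predictor is not a sum of the trees.

\section{Conclusions and Future Work}
We determined the optimal rate of boosting for admissible regression losses under the classical weak learning assumption. Each tree supplies an area $\kappa$, and reaching loss $\varepsilon$ requires the area $A_\ell(\varepsilon)$. A trust-region method that distributes its radii according to this area matches the lower bound, up to factors polynomial in $T$, in the worst case over $n$.

Several questions remain. We have not determined the polynomial factor, and the lower bound says nothing when $n$ is below order $T^8$. Its sample has very many features, so restricted tree families may allow faster rates. The algorithm needs a lower bound on $\gamma$, and it would be useful to reach the same exponent while adapting to the observed edges. Finally, all results concern the training loss; test error and practical performance are not studied here.

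\appendix
\section{Related Theory}\label{app}
\subsection{Existing theoretical results}
\begin{theorem}[\citealp{hoeffding1963}]\label{t.hoeffding}
Let $z_1,\dots,z_n$ be independent random signs, $v\in\R^n\setminus\{0\}$ and $\lambda>0$. Then $\Prob(\ip vz-\E\ip vz\ge\lambda)\le\exp\big(-\lambda^2/(2\|v\|_2^2)\big)$.
\end{theorem}

\begin{theorem}[\citealp{sauer1972}]\label{t.sauer}
A family of VC dimension $d$ induces at most $(N+1)^d$ subsets of a set of $N$ points.
\end{theorem}
Halfspaces in $\R^T$ have VC dimension $T+1$, so they induce at most $2^{(T+1)^2}$ subsets of $\{\pm1\}^T$. Each member of $\mathcal S$ is a union of two such subsets. Hence $|\mathcal S|\le2^{2(T+1)^2}$.

\subsection{Auxiliary results proved in this paper}
\begin{lemma}[Properties of $\Gamma$ and $\kappa$]\label{l.const}
Let $0<\gamma<1$.
\begin{enumerate}[(i)]
\item $\Gamma_\gamma=-\log m_\gamma$ on $[0,\theta]$, and $\Gamma_\gamma=0$ on $[\theta,\infty)$. It increases on $[0,\theta/2]$, decreases on $[\theta/2,\theta]$, and satisfies $\Gamma_\gamma(v)\le\min\{\gamma v,\Gamma^*\}$.
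\item $\gamma^2\le\kappa(\gamma)\le\gamma^2/(1-\gamma^2)$.
\item If $\gamma\le\gamma'\le\bar\gamma<1$, then $\kappa(\gamma')-\kappa(\gamma)\le(\gamma'-\gamma)\,\theta(\bar\gamma)/(1-\bar\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\tanh(\theta/2)=\gamma$, we have $m_\gamma(v)=\sqrt{1-\gamma^2}\cosh(v-\theta/2)$. So $\log m_\gamma$ is convex, vanishes at $0$ and $\theta$, has minimum $-\Gamma^*$ at $\theta/2$, and has slope $-\gamma$ at $0$. This proves (i).

On $[0,\theta]$, the second derivative of $\log m_\gamma$ lies in $[1-\gamma^2,1]$. Therefore
\[
\gamma-v/2\le\Gamma_\gamma(v)/v\le\gamma-(1-\gamma^2)v/2\qquad(0<v\le\theta).
\]
Integrating the positive parts of the two bounds, and using $\theta\ge2\gamma$, gives (ii).

For $c\le\bar\gamma$, we have $\partial_c(-\log m_c(v))=\sinh v/m_c(v)\le v/(1-\bar\gamma)$. Thus $\Gamma_{\gamma'}(v)-\Gamma_\gamma(v)\le(\gamma'-\gamma)v/(1-\bar\gamma)$, and the left side vanishes for $v\ge\theta(\bar\gamma)$. Integrating against $dv/v$ gives (iii).
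\end{proof}

The next two lemmas use the notation of Sections~\ref{s.one} and~\ref{s.tree}.

\begin{lemma}[Earlier answers dominate later ones]\label{l.answers}
For every $w\in\R^n$ and $1\le t\le T+1$, there is $b(w,t)\ge\gamma\|w\|_1$ such that the first bound in \eqref{e.answers} holds, and the second holds for all $w'\in\R^n$ and $t<s\le T+1$.
\end{lemma}
\begin{proof}
Let $a$ be the $M_t$th largest of the numbers $|w_i|$. Put
\[
v_i=\sgn(w_i)\min\{|w_i|,a\},\qquad V=\|v\|_1,\qquad W=\|w\|_1-V .
\]
The vector $w-v$ is supported on heavy coordinates and has $\ell_1$ norm $W$. Hence $h=h[w,t]$ and $h'=h[w',s]$ satisfy
\[
\ip wh=W+\ip vh,\qquad|\ip{w}{h'}|\le W+|\ip{v}{h'}| .
\]
If $a=0$, take $b(w,t)=W=\|w\|_1$. Assume now that $a>0$. Then $V\ge aM_t$ and $\|v\|_2^2\le aV\le V^2/M$.

Put $D_j=\gamma_jV+(1-\gamma_j)aM_j$. Then $\E\ip vh=D_t$. The coordinates of $h'$ have means of absolute value $\gamma_s$, except for $M_s$ of them, so $|\E\ip{v}{h'}|\le D_s$. Moreover,
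\begin{align*}
D_t-D_s&=(\gamma_t-\gamma_s)(V-aM_t)+(1-\gamma_s)\,a\,(M_t-M_s)\\
&\ge\Delta(V-aM_t)+(1-\bar\gamma)aM\ \ge\ \Delta V,
\end{align*}
because $\Delta M_t\le\Delta(T+1)M\le(1-\bar\gamma)M$.

Set $b(w,t)=W+D_t-\Delta V/2$. Since $\gamma_t\ge\gamma+\Delta$, this is at least $W+\gamma V\ge\gamma\|w\|_1$. The first event in \eqref{e.answers} requires $\ip vh$ to fall $\Delta V/2$ below its mean. The second requires $\ip{v}{h'}$ to deviate from its mean by $\Delta V/2$ in one of two directions. By Theorem~\ref{t.hoeffding}, each one-sided deviation has probability at most $e^{-\Delta^2M/8}\le\delta$.
\end{proof}

\begin{lemma}[From one instance to the sample]\label{l.count}
In the random run in the proof of Lemma~\ref{l.hard}, property (iii) holds with probability at least $3/4$.
\end{lemma}
\begin{proof}
In round $t$, draw the signs $\xi_{t,i}$ for all $i$, including the heavy coordinates, and put $z_{t,i}=\sgn(w_{t,i})\xi_{t,i}$. Given the earlier rounds, these variables are independent over $i$, with means $\pm\gamma_t$. The vectors $(z_{1,i},\dots,z_{T,i})$ and $(h_1(i),\dots,h_T(i))$ agree for all but at most $\sum_{t\le T}M_t$ instances.

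Fix $S\in\mathcal S$ and a label, and let $I$ be the set of instances with that label. Define functions $\nu_t:\{\pm1\}^t\to[0,1]$ by $\nu_T=\mathbf 1_S$ and
\[
\nu_{t-1}(z)=\min_{|\mu|\le\gamma_t}\Big(\frac{1+\mu}2\,\nu_t(z,1)+\frac{1-\mu}2\,\nu_t(z,-1)\Big).
\]
The minimizing means define a source under which $S$ has probability $\nu_0$. Hence $\nu_0\ge P_*(S)$. By conditional independence,
\[
X_t=\prod_{i\in I}\Big(1-\tfrac12\nu_t(z_{1,i},\dots,z_{t,i})\Big)
\]
is a supermartingale. Let $Y$ count the $i\in I$ with $(z_{1,i},\dots,z_{T,i})\in S$. Since $|I|\ge n/3$,
\[
\E\,2^{-Y}=\E X_T\le(1-\nu_0/2)^{|I|}\le2^{-nP_*(S)/6}.
\]
Markov's inequality gives $\Prob(Y\le nP_*(S)/6-\lambda)\le2^{-\lambda}$. Take $\lambda=2(T+1)^2+3$ and a union bound over the two labels and the at most $2^{2(T+1)^2}$ sets $S$. The total failure probability is at most $1/4$. Since $\lambda+\sum_{t\le T}M_t\le K_0T^7$, property (iii) follows.
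\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen and Guestrin(2016)]{chen2016}
T.~Chen and C.~Guestrin. XGBoost: A scalable tree boosting system. In \emph{KDD}, 2016.

\bibitem[Chowdhary et~al.(2026)]{chowdhary2026}
A.~Chowdhary, E.~Newman and D.~Verma. Boost like a (Var)Pro: Trust-region gradient boosting via variable projection. arXiv:2603.23658, 2026.

\bibitem[Duffy and Helmbold(2002)]{duffy2002}
N.~Duffy and D.~Helmbold. Boosting methods for regression. \emph{Machine Learning}, 47:153--200, 2002.

\bibitem[Fouillen et~al.(2018)]{fouillen2018}
E.~Fouillen, C.~Boyer and M.~Sangnier. Proximal boosting: Aggregating weak learners to minimize non-differentiable losses. arXiv:1808.09670, 2018.

\bibitem[Freund(1995)]{freund1995}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121:256--285, 1995.

\bibitem[Freund and Schapire(1997)]{freund1997}
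Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55:119--139, 1997.

\bibitem[Friedman(2001)]{friedman2001}
J.~H. Friedman. Greedy function approximation: A gradient boosting machine. \emph{Annals of Statistics}, 29:1189--1232, 2001.

\bibitem[Grubb and Bagnell(2011)]{grubb2011}
A.~Grubb and J.~A. Bagnell. Generalized boosting algorithms for convex optimization. In \emph{ICML}, 2011.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lu and Mazumder(2020)]{lu2020}
H.~Lu and R.~Mazumder. Randomized gradient boosting machine. \emph{SIAM Journal on Optimization}, 30:2780--2808, 2020.

\bibitem[Luo et~al.(2022)]{luo2022}
J.~Luo, Z.~Wei, J.~Man and S.~Xu. TRBoost: A generic gradient boosting machine based on trust-region method. arXiv:2209.13791, 2022.

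\bibitem[Nocedal and Wright(1999)]{nocedal1999}
J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, 1999.

\bibitem[Santha and Vazirani(1986)]{santha1986}
M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33:75--87, 1986.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Schapire(1997)]{schapire1997}
R.~E. Schapire. Using output codes to boost multiclass learning problems. In \emph{ICML}, 1997.

\bibitem[Schapire(2001)]{schapire2001}
R.~E. Schapire. Drifting games. \emph{Machine Learning}, 43:265--291, 2001.

\bibitem[Sun et~al.(2014)]{sun2014}
P.~Sun, T.~Zhang and J.~Zhou. A convergence rate analysis for LogitBoost, MART and their variant. In \emph{ICML}, 2014.

\bibitem[Telgarsky(2012)]{telgarsky2012}
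M.~Telgarsky. A primal-dual convergence analysis of boosting. \emph{Journal of Machine Learning Research}, 13:561--606, 2012.

\bibitem[Variani et~al.(2015)]{variani2015}
E.~Variani, K.~Lahouel, A.~Bar-Hen and B.~Jedynak. Non-adaptive policies for 20 questions target localization. In \emph{ISIT}, 2015.

\bibitem[Zozoulenko et~al.(2026a)]{zoz2026a}
N.~Zozoulenko, D.~Falkowski, T.~Cass and L.~Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

\bibitem[Zozoulenko et~al.(2026b)]{zoz2026b}
N.~Zozoulenko, D.~Falkowski, T.~Cass and L.~Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026.

\end{thebibliography}
\end{document}
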